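\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\flow}{\mathrm{flow}}
\newcommand{\grow}{\mathrm{grow}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Loose}{\textsc{Loose}}
\newcommand{\Match}{\textsc{Match}}

\begin{document}

\title{Image-Binary B\"uchi Automata\\ Below the Factorial Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether negative weights make it cheaper to translate
nondeterministic B\"uchi automata to \emph{image-binary B\"uchi automata},
the weighted automata of Kiefer and Widdershoven that map every infinite
word to $0$ or~$1$.
The best known translation does not use such weights and turns $n$ states
into about $(0.76n)^n$.
We show that $2^{O(n)} n^{n/2}$ states suffice.
If the number of final paths only has to be finite on each word, rather than
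uniformly bounded, then $2^{O(n \log\log n)}$ states suffice.
Both bounds also hold for the complement language, for which automata without
negative weights can require $\Omega((0.76n)^n)$ states.
\end{abstract}

\section{Introduction}

Basic constructions tend to cost more on infinite words than on finite words.
An automaton over finite words with $n$ states can be determinised, and hence
complemented and disambiguated, with $2^n$ states.
Complementing a nondeterministic B\"uchi automaton (NBA) requires a factorial
blowup~\cite{Michel}, more precisely $\Omega((0.76n)^n)$ states~\cite{Yan}.
The known translations to unambiguous B\"uchi automata (UBAs) are factorial as
well~\cite{KaehlerWilke,KJC}; the smallest has $O(n(0.76n)^n)$
states~\cite{KJC}.

Kiefer and Widdershoven~\cite{KW} generalised UBAs to \emph{image-binary
B\"uchi automata (IBAs)}.
In an IBA a word may have several final paths, but their number is uniformly
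bounded, and their weights, which may be negative, add up to $0$ or~$1$.
Like UBAs~\cite{Baier}, IBAs allow for model checking Markov chains in
NC~\cite{KW}.
The translation from NBAs to IBAs in~\cite{KW} builds on a partial
disambiguation due to L\"oding and Pirogov~\cite{LP} and yields $2^{O(n^2)}$
states.
So, as far as we know, the best bound on the size of an IBA for a given NBA is
still the bound for UBAs, which makes no use of weights.

In this paper we ask whether negative weights help.
There is an apparent obstacle: an IBA can be complemented by adding one state.
Hence every translation from NBAs to IBAs is also a complementation procedure,
and to get substantially below $(0.76n)^n$ it must do something that no
construction of an NBA can do.
We show that this is possible.
In Section~\ref{sec-bounded} we translate an NBA with $n$ states to an IBA with
$2^{O(n)} n^{n/2}$ states (Theorem~\ref{thm-bounded}).
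Up to a factor $2^{O(n)}$, this is the square root of the previous bound.

The weight of a word is well defined as soon as the word has finitely many
final paths; a uniform bound is not needed for this.
In Section~\ref{sec-finite} we show that under this weaker requirement
$2^{O(n\log\log n)}$ states suffice (Theorem~\ref{thm-finite}), so that even the
order of the exponent drops.
In terms of ordinary automata, the characteristic function of the language, and
that of its complement, is the difference between the numbers of final paths of
two NBAs of this size.

Both translations rest on a decreasing chain of \emph{layers}, which we set up
in Section~\ref{sec-layers}.
The layers are a forward version of the ranks of Kupferman and Vardi~\cite{KV},
and follow the nested fixed-point iteration of Emerson and Lei~\cite{EL}.
Storing all layers at once causes a factorial blowup.
Our automata store only their limiting cardinalities, which take $O(n)$ bits in
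total, and recompute the layers again and again.
As in inductive counting~\cite{Immerman,Szelepcsenyi}, the cardinality of a set
tells us when its computation is complete.
An NBA could guess the cardinalities, but it would have to watch all layers
forever to exclude wrong guesses.
With negative weights, wrong guesses can be cancelled by inclusion--exclusion,
and each term of the resulting sum can inspect the layers in turn.
Inclusion--exclusion is also used in~\cite{KW}, there over sets of final paths.

We do not determine the optimal blowup.
The lower bound in~\cite{KW} is $2^{\Omega(n)}$, and we leave open whether
$2^{o(n\log n)}$ states suffice with a uniform bound on the number of final
paths.
Our results concern succinctness: model checking Markov chains against NBAs is
already possible with a blowup of $2^{O(n)}$ by other means~\cite{CY}.

\section{B\"uchi Automata and Their Layers}\label{sec-layers}

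\subsection{Definitions}

An NBA $\A = (Q,\Sigma,\delta,Q_0,F)$ has a finite state set~$Q$, a finite
alphabet~$\Sigma$, a transition function $\delta : Q\times\Sigma\to 2^Q$, which
we extend to sets of states, and sets $Q_0,F\subseteq Q$ of initial and final
states.
A \emph{path} over $w = w_0w_1\ldots$ is a sequence $q_0q_1\ldots$ with
$q_0\in Q_0$ and $q_{t+1}\in\delta(q_t,w_t)$ for all~$t$.
It is \emph{final} if it visits~$F$ infinitely often.
We write $\#\A(w)$ for the number of final paths over~$w$, and $L(\A)$ for the
set of words that have one.
Following~\cite{RT}, we call $\A$ \emph{finitely ambiguous} if $\#\A(w)$ is
finite for every~$w$, and \emph{boundedly ambiguous} if these numbers have a
common finite bound.
For a statement~$P$ we write $[P]$ for its truth value in $\{0,1\}$.

A \emph{weighted B\"uchi automaton} is an NBA whose initial states and
transitions carry nonzero rational weights.
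We always require it to be \emph{ultimately stable}: every transition on a cycle
has weight~$1$.
The weight of a path is the product of its initial weight and its transition
weights, almost all of which are~$1$.
If the automaton is finitely ambiguous, the weight of a word is the sum of the
weights of its final paths.
If, moreover, every word has weight $0$ or~$1$, we speak of a \emph{finitely
ambiguous image-binary B\"uchi automaton (fIBA)}.
It accepts the words of weight~$1$.
An \emph{IBA}, as defined in~\cite{KW}, is a boundedly ambiguous fIBA.

All our weighted automata arise as follows.

\begin{lemma}\label{lem-sum}
Let $L\subseteq\Sigma^\omega$, let $\B_1,\ldots,\B_k$ be boundedly (resp.\
finitely) ambiguous NBAs with $N$ states in total, and let
$\varepsilon_1,\ldots,\varepsilon_k\in\{1,-1\}$.
Suppose that $\sum_i \varepsilon_i\,\#\B_i(w) = [w\in L]$ for all~$w$.
Then $L$ and $\Sigma^\omega\setminus L$ are accepted by IBAs (resp.\ fIBAs) with
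at most $N+1$ states, with transition weights~$1$ and initial weights~$\pm1$.
\end{lemma}
\begin{proof}
Take the disjoint union and give the initial states of~$\B_i$
weight~$\varepsilon_i$.
For the complement, negate these weights and add a one-state automaton
for~$\Sigma^\omega$.
\qed
\end{proof}

We describe an NBA by a finite-state procedure and a constant number of
conditions, each saying that some event occurs infinitely often, or that it
occurs only finitely often.
At the cost of a constant factor this gives an NBA whose final paths correspond
one-to-one to the executions that meet the conditions.
Indeed, for events of the first kind the NBA waits in cyclic order.
For an event of the second kind it guesses the last occurrence, or that there is
none, and exactly one such guess is correct.

\subsection{Tests}

At \emph{time}~$t$ an automaton has read $w_0\ldots w_{t-1}$.
A \emph{test} is a deterministic finite-state procedure that is started at some
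time~$s$ and may stop at a time $t>s$.
It reads~$w$, and possibly data that is supplied by other parts of the automaton
and that the test does not influence.
Fix $w$ and this data.
The test \emph{decides} a statement~$P$ if the following hold:
\begin{itemize}
\item if $P$ is true, the test stops for every starting time;
\item if $P$ is false, the test runs forever for all large starting times.
\end{itemize}
To run tests \emph{in turn} means to run them one after another in cyclic order,
starting each one afresh when its predecessor stops.
The sizes of the tests then add up rather than multiply.

\begin{lemma}\label{lem-turn}
Suppose that $k\ge1$ tests decide $P_1,\ldots,P_k$ and are run in turn.
Then there are infinitely many stops if and only if all $P_i$ are true.
\end{lemma}
\begin{proof}
If all $P_i$ are true, every test that is started stops.
If there are infinitely many stops, every test stops for arbitrarily large
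starting times.
\qed
\end{proof}

For an empty list of tests we regard the condition of infinitely many stops as
met.

\begin{example}\label{ex-constant}
Let $\Sigma=\{1,\ldots,2^g\}^g$, and let $L$ consist of the eventually constant
words.
An NBA for~$L$ has, for every letter~$a$, a reachable final state on a cycle
labelled only with~$a$.
These states are distinct, so there are at least $2^{g^2}$ states.
Now let $P_i$ say that the $i$th coordinate changes infinitely often.
A test with $O(2^g)$ states decides~$P_i$ by waiting for a change.
We have
\[
 [w\in L] \ =\ \prod_{i=1}^g (1-[P_i])
 \ =\ \sum_{I\subseteq\{1,\ldots,g\}} (-1)^{|I|}\prod_{i\in I}[P_i]\,.
\]
By Lemmas \ref{lem-sum} and~\ref{lem-turn}, $L$ is accepted by an IBA with
$O(g4^g)$ states.
\end{example}

\subsection{Layers and Profiles}

For the rest of the paper fix an NBA $\A=(Q,\Sigma,\delta,Q_0,F)$ with $n\ge2$
states.
The following notions refer to a word~$w$, and so does the meaning of
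``large''.
Write $\delta_t(S)=\delta(S,w_t)$.
A \emph{stream} is a sequence $X=(X(t))_{t\ge t_0}$ of subsets of~$Q$ with
$\delta_t(X(t))\subseteq X(t+1)$ for all $t\ge t_0$.
It is a \emph{trajectory} if equality always holds.
Let $R$ be the trajectory with $R(0)=Q_0$.
Unions and inclusions of streams are taken pointwise where both are defined.
We write $X\sqsubseteq Y$ if $X(t)\subseteq Y(t)$ for all large~$t$, and
$X\approx Y$ if $X(t)=Y(t)$ for all large~$t$.

For a stream~$X$ and a time~$s$ in its domain we define two streams $Y\subseteq X$:
\begin{align*}
 Y&=\flow_s(X): & Y(s)&=X(s), & Y(t+1)&=\delta_t(Y(t)),\\
 Y&=\grow_s(X): & Y(s)&=\emptyset, & Y(t+1)&=\delta_t\bigl(Y(t)\cup(X(t)\cap F)\bigr).
\end{align*}
The first follows the states that are in~$X$ at time~$s$.
The second collects the descendants of the final states that are in~$X$ at
time~$s$ or later.

\begin{lemma}\label{lem-stable}
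Let $X$ be a stream.
For $s\le s'$ we have $\flow_s(X)\subseteq\flow_{s'}(X)$ and
$\grow_s(X)\supseteq\grow_{s'}(X)$.
For all large $s,s'$ we have $\flow_s(X)\approx\flow_{s'}(X)$ and
$\grow_s(X)\approx\grow_{s'}(X)$.
\end{lemma}
\begin{proof}
The inclusions hold at time~$s'$ and are preserved by the recurrences.
Two streams of the same family that agree at some time agree ever after.
So, at large times, inequivalent streams of a family form a strict chain of
subsets of~$Q$, and there are at most $n+1$ classes.
By the inclusions, the values of~$s$ that belong to one class form an interval.
One of these intervals is unbounded.
\qed
\end{proof}

We write $\flow(X)$ and $\grow(X)$ for $\flow_s(X)$ and $\grow_s(X)$ with a
large~$s$.
Up to~$\approx$, these operators are well defined, monotone, and commute with
unions.
If $X$ is a trajectory then $\flow(X)\approx X$.
By Lemma~\ref{lem-stable}, for \emph{every}~$s$,
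\begin{equation}\label{eq-early}
 \flow_s(X)\sqsubseteq\flow(X) \qquad\text{and}\qquad
 \grow_s(X)\sqsupseteq\grow(X)\,.
\end{equation}
Put $\Phi(X)=\flow(\grow(X))$.

\begin{lemma}\label{lem-accept}
Let $k\ge n$. Then $w\notin L(\A)$ if and only if $\Phi^k(R)\approx\emptyset$.
\end{lemma}
\begin{proof}
A final path that eventually stays in a stream~$X$ eventually stays in
$\flow(X)$ and in $\grow(X)$.
So $w\in L(\A)$ implies $\Phi^k(R)\not\approx\emptyset$.

Conversely, let $\Phi^k(R)\not\approx\emptyset$.
At a large time, the trajectories $R,\Phi(R),\ldots,\Phi^n(R)$ form a chain of
$n+1$ nonempty subsets of~$Q$.
Two consecutive ones are equal, and they remain equal.
So there is a trajectory $X\sqsubseteq R$ that is never empty and satisfies
$X\approx\Phi(X)$.
Since $\Phi(X)\sqsubseteq\grow(X)\sqsubseteq X$, we have $X\approx\grow(X)$.
Hence there are times $s_0<s_1<\cdots$ with $X(s_0)\subseteq R(s_0)$ and
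$X(s_{i+1})=\grow_{s_i}(X)(s_{i+1})$ for all~$i$.
As $X$ is a trajectory, every state of $X(s_{i+1})$ is reached from a state of
$X(s_i)$ via~$F$, reading the corresponding factor of~$w$.
K\"onig's lemma gives a final path.
\qed
\end{proof}

Let $\op^i$ stand for $\flow$ if $i$ is odd, and for $\grow$ if $i$ is even.
Let $C\subseteq U$ be streams.
The \emph{layers of~$U$ over the floor~$C$} are the streams
\[
 Z^0=U \qquad\text{and}\qquad Z^i=\op^i(Z^{i-1})\cup C \quad\text{for } i\ge1\,.
\]
The operators commute with unions and map $C$ into~$C$, so
\begin{equation}\label{eq-layers}
 Z^{2j+1}\approx\Phi^j(\flow(U))\cup C\,.
\end{equation}
Note that a stream $\op^i_s(X)\cup C$ obeys the recurrence of $\op^i_s(X)$ with
$C(t+1)$ added to the right-hand side.
The \emph{profile} of length~$m$ of~$U$ over~$C$ is $p=(p_1,\ldots,p_m)$, where
\[
 p_i=\liminf_{t\to\infty}|Z^i(t)| \ \text{ for odd } i, \qquad
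 p_i=\limsup_{t\to\infty}|Z^i(t)| \ \text{ for even } i\,.
\]
In the context of an index~$i$, a number $d$ \emph{beats}~$d'$ if $i$ is odd and
$d<d'$, or $i$ is even and $d>d'$.
The next lemma says that a late computation of a layer is complete once it
reaches the cardinality given by the profile.

\begin{lemma}\label{lem-threshold}
For $1\le i\le m$ and all large~$s$, the stream $Y=\op^i_s(Z^{i-1})\cup C$ has the
following properties.
The number $|Y(t)|$ never beats~$p_i$, and it equals $p_i$ for infinitely
many~$t$.
If $|Y(t)|=p_i$, then $Y(t')=Z^i(t')$ for all $t'\ge t$.
\end{lemma}
\begin{proof}
We have $Z^i=\op^i_{s_0}(Z^{i-1})\cup C$ for some large~$s_0$.
Take $s\ge s_0$ so large that $|Z^i(t)|$ does not beat~$p_i$ for any $t\ge s$.
By Lemma~\ref{lem-stable} we have $Y\approx Z^i$, and $Y\supseteq Z^i$ for
odd~$i$, and $Y\subseteq Z^i$ for even~$i$.
This gives the first two claims.
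It also shows that $|Y(t)|=p_i$ implies $Y(t)=Z^i(t)$.
Both streams obey the same recurrence, so they agree from then on.
\qed
\end{proof}

We also need a way to compare a trajectory with a stream.

\begin{lemma}\label{lem-compare}
Let $C\subseteq V$ be streams, and let $X$ be the union of~$C$ and a trajectory.
Consider the condition
\[
 \flow_s(V)(t)\cup C(t)\ \subseteq\ X(t)\ \subseteq\ V(t)\,.
\]
If $X\approx\flow(V)\cup C$, then for every~$s$ it holds for all large~$t$.
Otherwise, for all large~$s$ it holds for no $t\ge s$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq-early}.
If the condition holds for some $t\ge s$, then the recurrence gives
$\flow_s(V)\cup C\sqsubseteq X\sqsubseteq\flow_t(V)\cup C$.
For large~$s$, both outer streams are equivalent to $\flow(V)\cup C$.
\qed
\end{proof}

\section{From NBAs to IBAs}\label{sec-bounded}

In this section we prove the following.

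\begin{theorem}\label{thm-bounded}
Let $\A$ be an NBA with $n\ge2$ states.
Then $L(\A)$ and its complement are accepted by IBAs with $2^{O(n)}n^{n/2}$
states, with transition weights~$1$ and initial weights~$\pm1$.
\end{theorem}

We split the layers into about $\sqrt n$ blocks.
The automaton keeps the boundaries of the blocks at all times, but it looks
inside only one block at a time.
The blocks play the role of the coordinates in Example~\ref{ex-constant}.
So we need tests for a single block, and a way to guess each boundary exactly
once.

\subsection{Testing a Profile}\label{sub-test}

Let $m$ be odd and $c\in\{0,\ldots,n\}^m$.
Suppose that streams $C\subseteq V\subseteq U$ are supplied step by step.
Let $Z^i$ and $p$ be the layers and the profile of~$U$ over~$C$.
We call $c$ \emph{loose} if $c\ne p$ and $p_i$ beats~$c_i$ at the first index~$i$
where they differ.
We say that $c$ \emph{matches} if $c=p$ and $Z^m\approx\flow(V)\cup C$.

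Consider the following procedure, started at time~$s_0$, and put $Y^0=U$.
For $i=1,\ldots,m$, at time $s_{i-1}$ it launches the stream
\[
 Y^i=\op^i_{s_{i-1}}(Y^{i-1})\cup C\,,
\]
and it waits for the first time $s_i>s_{i-1}$ with $|Y^i(s_i)|=c_i$.
This wait may last forever.
At time~$s_m$ it launches $Y'=\flow_{s_m}(V)\cup C$.
All launched streams are maintained from then on.
An \emph{alarm} is a time $t>s_{i-1}$ at which $|Y^i(t)|$ beats~$c_i$, for some
launched~$Y^i$.
A \emph{success} is a time $t>s_m$ with $Y'(t)\subseteq Y^m(t)\subseteq V(t)$.

The test \Loose{} runs this procedure and stops at the first alarm.
The test \Match{} stops at the first alarm or success.

\begin{lemma}\label{lem-tests}
The test \Loose{} decides ``$c$ is loose''.
The test \Match{} decides ``$c$ is loose or $c$ matches''.
\end{lemma}
\begin{proof}
First let $s_0$ be arbitrary, and suppose that the procedure, run forever, has no
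alarm.
Assume that $Y^i$ is launched and that $Y^{i-1}\approx Z^{i-1}$, as is the case
for $i=1$.
By~\eqref{eq-early} we have $Y^i\sqsubseteq Z^i$ if $i$ is odd, and
$Y^i\sqsupseteq Z^i$ if $i$ is even.
So at the infinitely many large times with $|Z^i(t)|=p_i$, the number $|Y^i(t)|$
equals or beats~$p_i$.
As there is no alarm, $p_i$ does not beat~$c_i$.
If $c_i=p_i$, then $Y^i(t)=Z^i(t)$ at those times.
In that case $s_i$ exists, and $Y^i\approx Z^i$ because the two streams eventually
obey the same recurrence.
By induction, $c$ is not loose, and if $c=p$ then $s_m$ exists and
$Y^m\approx Z^m$.
If $c$ matches, there is a success by Lemma~\ref{lem-compare}.
Hence each test stops for every starting time if its statement is true.

Now let $s_0$ be large and suppose that $c$ is not loose.
Assume that $c_j=p_j$ for all $j<i$, that $Y^i$ is launched, and that $Y^{i-1}$
agrees with $Z^{i-1}$ from time $s_{i-1}$ on.
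Again this is the case for $i=1$.
Then Lemma~\ref{lem-threshold} applies to~$Y^i$.
If $c_i=p_i$, then $Y^i$ causes no alarm, $s_i$ exists, and $Y^i$ agrees
with~$Z^i$ from time~$s_i$ on.
Otherwise $c_i$ beats~$p_i$, so $Y^i$ causes no alarm and no further stream is
launched.
By induction there is no alarm, and $s_m$ exists only if $c=p$.
In that case $Y^m$ agrees with~$Z^m$ from time~$s_m$ on, so by
Lemma~\ref{lem-compare} a success occurs only if $c$ matches.
\qed
\end{proof}

\subsection{Guessing the Boundaries}

An automaton cannot simply guess a trajectory, since it could begin the same
trajectory at infinitely many times.
We use representatives that are deterministic when read backwards, in the spirit
of~\cite{CM}.
A stream $C$, defined from time~$0$, is \emph{full} if
\begin{equation}\label{eq-full}
 C(t)=\{q\in R(t)\mid\delta(q,w_t)\subseteq C(t+1)\} \qquad\text{for all } t\,.
\end{equation}

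\begin{lemma}\label{lem-full}
There are at most $2^n$ full streams.
For each trajectory $X\sqsubseteq R$ there is exactly one full stream
$\widehat X$ with $\flow(\widehat X)\approx X$.
If $X\sqsubseteq Y\sqsubseteq R$ are trajectories, then
$\widehat X\subseteq\widehat Y$.
\end{lemma}
\begin{proof}
By~\eqref{eq-full}, two full streams that agree at some time agree at all earlier
times.
So distinct full streams differ at all large times, which gives the bound.

For $q\in R(t)$ let $X_{q,t}$ be the trajectory that begins with $\{q\}$ at
time~$t$.
Define $\widehat X(t)=\{q\in R(t)\mid X_{q,t}\sqsubseteq X\}$.
This is a full stream, and it is monotone in~$X$.
We have $\flow_s(\widehat X)\sqsubseteq X$ for all~$s$, and
$X(s)\subseteq\widehat X(s)$ for large~$s$.
Hence $\flow(\widehat X)\approx X$.

Let $C$ be any full stream with $\flow(C)\approx X$.
If $q\in C(t)$, then $X_{q,t}\sqsubseteq X$ by~\eqref{eq-early}.
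If $q\in R(t)\setminus C(t)$, then by~\eqref{eq-full} it has an infinite sequence
of successors outside~$C$.
Since $X\sqsubseteq C$, this gives $X_{q,t}\not\sqsubseteq X$.
So $C=\widehat X$.
\qed
\end{proof}

An automaton guesses a chain of full streams by storing $R(t)$ and the current
sets, and checking~\eqref{eq-full} at each step.
Its infinite executions correspond one-to-one to such chains.
We are ready for the proof of the theorem.

\begin{proof}[of Theorem~\ref{thm-bounded}]
Let $h=\lceil\sqrt n\,\rceil$ and $m=2h+1$.
A \emph{frame} is a chain of full streams
$R=C_0\supseteq C_1\supseteq\cdots\supseteq C_{h-1}$.
Put $C_h=C_{h+1}=\emptyset$ and $X_b=\flow(C_b)$.
For $0\le b<h$, \emph{block}~$b$ is the triple $(U,V,C)=(C_b,C_{b+1},C_{b+2})$.
Call the frame \emph{correct} if
\begin{equation}\label{eq-correct}
 \Phi^h(X_b)\cup C_{b+2}\ \approx\ X_{b+1}\cup C_{b+2}
 \qquad\text{for all } 0\le b<h\,.
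\end{equation}

We claim that this holds if and only if $X_{b+1}\approx\Phi^h(X_b)$ for all
$b<h$.
The ``if'' direction is clear.
For the other one, apply $\flow$ to~\eqref{eq-correct}.
Since $X_{b+2}\sqsubseteq X_{b+1}$, we get
$\Phi^h(X_b)\cup X_{b+2}\approx X_{b+1}$.
For $b=h-1$ this is the claim.
For smaller~$b$, downward induction gives
$X_{b+2}\approx\Phi^h(X_{b+1})\sqsubseteq\Phi^h(X_b)$, and the claim follows.
As $h^2\ge n$, Lemmas \ref{lem-accept} and~\ref{lem-full} show that there is
exactly one correct frame if $w\notin L(\A)$, and none otherwise.

Consider tuples $\mathbf c=(c^0,\ldots,c^{h-1})$ with
$c^b\in\{0,\ldots,n\}^m$.
Split the entries $c^b_i$ into four lists according to the parities of $b$
and~$i$, and order each list lexicographically by $(b,i)$.
Call $\mathbf c$ \emph{admissible} if all four lists are nonincreasing.
There are at most $2^{n+\ell}$ nonincreasing lists of length~$\ell$, so there are
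at most $2^{4n+hm}=2^{O(n)}$ admissible tuples.
The layers of block~$b$ decrease and lie between $C_{b+2}$ and~$C_b$.
Hence the profiles of the blocks of any frame form an admissible tuple.
By~\eqref{eq-layers},
\[
 [w\notin L(\A)]\ =\ \sum_{\text{frames}}\ \sum_{\mathbf c\text{ admissible}}\
 \prod_{b=0}^{h-1}\,[\,c^b\text{ matches in block } b\,]\,.
\]

For an admissible $\mathbf c$ and $I\subseteq\{0,\ldots,h-1\}$ define an NBA
$\B_{\mathbf c,I}$ as follows.
It guesses a frame and runs $h$ tests in turn, one for each block~$b$, with
parameters~$c^b$.
The test is \Loose{} if $b\in I$, and \Match{} otherwise.
The NBA requires infinitely many stops.
It has at most one final path per frame, so it is boundedly ambiguous by
Lemma~\ref{lem-full}.
Each factor above equals
$[\,c^b\text{ is loose or matches}\,]-[\,c^b\text{ is loose}\,]$.
Expanding the product and using Lemmas \ref{lem-turn} and~\ref{lem-tests}, we
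obtain
\[
 [w\notin L(\A)]\ =\ \sum_{\mathbf c\text{ admissible}}\ \sum_I\,
 (-1)^{|I|}\,\#\B_{\mathbf c,I}(w)\,.
\]

It remains to count the states of~$\B_{\mathbf c,I}$.
A state consists of $O(\log n)$ control bits, which include the current
block~$b$, the current sets of the frame, and the launched sets among
$Y^1\supseteq\cdots\supseteq Y^m$ and~$Y'$.
The launched sets all lie between $C_{b+2}$ and~$C_b$.
So for $q\notin C_b\setminus C_{b+2}$ it suffices to record one of $h+1$
positions in the frame.
For $q\in C_b\setminus C_{b+2}$ we record whether $q\in C_{b+1}$, whether
$q\in Y'$, and one of $m+1$ positions in the chain of the~$Y^i$.
This gives at most $h+1+4(m+1)=9(h+1)$ possibilities for each~$q$.
Hence $\B_{\mathbf c,I}$ has $n^{O(1)}(9(h+1))^n=2^{O(n)}n^{n/2}$ states.
There are $2^{O(n)}$ pairs $(\mathbf c,I)$, and Lemma~\ref{lem-sum} completes the
proof.
\qed
\end{proof}

\section{From NBAs to Finitely Ambiguous Automata}\label{sec-finite}

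Without a uniform bound on the number of final paths, far fewer states suffice.

\begin{theorem}\label{thm-finite}
Let $\A$ be an NBA with $n\ge2$ states.
Then $L(\A)$ and its complement are accepted by fIBAs with
$2^{O(n)}(\log_2 n)^{2n}$ states, with transition weights~$1$ and initial
weights~$\pm1$.
\end{theorem}

In this section the floor is empty and $m=2n+1$.
Let $Z^i$ and $p=(p_1,\ldots,p_m)$ be the layers and the profile of~$R$, and put
$X_j=Z^{2j+1}\approx\Phi^j(R)$.
A \emph{candidate} is a tuple $c\in\{0,\ldots,n\}^m$ with
$c_1\ge c_3\ge\cdots\ge c_m=0$ and $c_2\ge c_4\ge\cdots\ge c_{m-1}$.
There are $2^{O(n)}$ candidates.
A trajectory that becomes empty stays empty, so Lemma~\ref{lem-accept} gives
\begin{equation}\label{eq-candidates}
 [w\notin L(\A)]\ =\sum_{c\text{ candidate}}[c=p]\,.
\end{equation}

Fix a candidate~$c$.
We first compute $[c=p]$ with $2^{O(n)}$ states, provided that the computation
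starts late enough.
Then we remove this proviso.

\subsection{Sweeps}

The \emph{sweep from time~$T$} is a deterministic procedure that works in rounds.
The first round begins at time~$T$.
A round that begins at time~$s_0$ sets $S_0=R(s_0)$ and goes through phases
$i=1,\ldots,m$.
Phase~$i$ begins at time $s_{i-1}$ with \emph{input}~$S_{i-1}$.
It maintains the trajectory~$X$ with $X(s_{i-1})=S_{i-1}$ and the stream
$Y=\op^i_{s_{i-1}}(X)$.
It ends at the first time $s_i>s_{i-1}$ with $|Y(s_i)|=c_i$, and its
\emph{output} is $S_i=Y(s_i)$.
When phase~$m$ ends, the next round begins.

Unlike the tests of Section~\ref{sub-test}, a sweep forgets the earlier layers.
The price is that it may get stuck in a phase because of an early wrong output.
Let $G_T=1$ if the sweep from~$T$ has infinitely many rounds, and $G_T=0$
otherwise.

Suppose that phase~$i$ begins at a time~$s$ with the exact input $Z^{i-1}(s)$.
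Then $Y=\op^i_s(Z^{i-1})$; for even~$i$ this is because $Z^{i-1}$ is a
trajectory.
So Lemma~\ref{lem-threshold} and induction on~$i$ give the following.
\begin{itemize}
\item[$(*)$] If $c_j=p_j$ for all $j\le i$, then in every round that begins late
enough, phase~$i$ ends, and its output is $Z^i(s_i)$.
\end{itemize}
In particular, if $c=p$ then $G_T=1$ for all large~$T$.

To cancel wrong candidates we attach a test to each phase~$i$, its
\emph{watcher}.
The watcher waits for the next beginning of phase~$i$ and copies the sets $X$
and~$Y$.
It updates its copies by the same recurrences, also after the phase has ended.
At every later beginning of phase~$i$, with input~$S$, it also does the
following.
If $i$ is odd, so that $X=Y$, it intersects both copies with~$S$.
If $i$ is even, it adds $S$ to its copy of~$X$.
The watcher stops at the first time after the copying at which the size of its
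copy of~$Y$ beats~$c_i$.

For $I\subseteq\{1,\ldots,m\}$, run the sweep from~$T$, and alongside it run the
watchers of the phases in~$I$ in turn.
Let $D_{I,T}=1$ if there are infinitely many rounds and infinitely many stops,
and $D_{I,T}=0$ otherwise.
This deterministic procedure stores a constant number of subsets of~$Q$ and
$O(\log n)$ further bits.

\begin{lemma}\label{lem-sweep}
For every $T$ we have $\sum_I(-1)^{|I|}D_{I,T}=G_T\cdot[c=p]$.
\end{lemma}
\begin{proof}
If $G_T=0$, both sides vanish.
Let $G_T=1$, and compare two watchers of phase~$i$ with different starting times.
From the time at which the later one makes its copies, the sets of the earlier
one are contained in those of the later one if $i$ is odd, and contain them if
$i$ is even.
So if the later one stops, then so does the earlier one.
Hence the watcher decides the statement~$P_i$ that it stops for every starting
time from~$T$ on.
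By Lemma~\ref{lem-turn}, the left-hand side equals $\prod_{i=1}^m(1-[P_i])$.

Suppose that $c_j=p_j$ for all $j<i$.
By~$(*)$, all late inputs of phase~$i$ are exact.
Since phase~$i$ ends infinitely often, Lemma~\ref{lem-threshold} shows that $c_i$
does not beat~$p_i$.
Consider a watcher that makes its copies at a late time~$s$.
Its intersections and unions have no effect: for odd~$i$ its sets are contained
in~$Z^{i-1}$, and for even~$i$ its copy of~$X$ equals~$Z^{i-1}$.
So its copy of~$Y$ is $\op^i_s(Z^{i-1})$.
By Lemma~\ref{lem-threshold}, $P_i$ holds if and only if $p_i$ beats~$c_i$, that
is, if and only if $c_i\ne p_i$.
By induction on~$i$, all $P_i$ are false if and only if $c=p$.
\qed
\end{proof}

\subsection{Starting Late Enough}

If $c=p$, then $G_T$ is eventually~$1$, and so we have the telescoping sum
\begin{equation}\label{eq-telescope}
 1\ =\ G_0+\sum_{T\ge0}G_{T+1}(1-G_T)-\sum_{T\ge0}G_T(1-G_{T+1})\,.
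\end{equation}
This suggests guessing~$T$ and running two sweeps, exactly one of which gets
stuck.
But for $c\ne p$ the value $G_T$ may alternate forever, and there could be
infinitely many final paths.
We therefore let the automaton name a reason why the sweep got stuck, in such a
way that each reason applies only to finitely many~$T$.
The reason is a pair of phases with a right input but no right output.
We find it by binary search, as in low-degree algebraic proofs of the induction
principle~\cite{BP}.

Form a binary tree of intervals with root $[0,n]$.
An interval $[l,r]$ with $r-l\ge2$ has the \emph{midpoint}
$j=\lfloor(l+r)/2\rfloor$ and the children $[l,j]$ and $[j,r]$.
For $1\le k\le n$ let $J_k$ be the set of endpoints of the intervals on the
branch to the leaf $[k-1,k]$.
Then $|J_k|\le\lceil\log_2 n\rceil+2$.
For each set $K\subseteq\{0,\ldots,n\}$ with $0\in K$ and $n\notin K$ there is
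exactly one~$k$ with
\begin{equation}\label{eq-search}
 K\cap J_k=\{j\in J_k\mid j<k\}\,.
\end{equation}
It is found by moving to the right child exactly when the midpoint is in~$K$.

To say which outputs are right, also at early times, we use sequences of sets
$W_j$, which we call \emph{trackers}.
Let $W_0=R$ and $W_n=\emptyset$; these two are never reset.
Let $j$ be the midpoint of $[l,r]$, and suppose that a full stream~$C_j$ is
given.
To \emph{reset} $W_j$ at time~$t$ means to put
\[
 W_j(t)=\bigl(C_j(t)\cup W_r(t)\bigr)\cap W_l(t)\,.
\]
We reset $W_j$ at time~$0$.
We reset it at time $t+1$ if $|\delta_t(W_j(t))|<c_{2j+1}$, or if $W_l$ or~$W_r$
is reset at that time.
Otherwise $W_j(t+1)=\delta_t(W_j(t))$.
By induction, $W_r\subseteq W_j\subseteq W_l$ at all times.
Note that $W_j$ depends only on $C_j$ and on the full streams given for the
midpoints above it in the tree.

\begin{lemma}\label{lem-tracker}
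Suppose that $c=p$ and $C_j=\widehat{X_j}$ for $0<j<n$.
Then every tracker $W_j$ is reset only finitely often, and $W_j\approx X_j$.
\end{lemma}
\begin{proof}
This holds for $j=0$, and for $j=n$ because $p_m=c_m=0$.
Let $j$ be the midpoint of $[l,r]$, and assume the claim for $l$ and~$r$.
After a reset at a large time~$t$ we have $W_j(t)\supseteq X_j(t)$, since both
$C_j(t)$ and $W_l(t)$ contain $X_j(t)$.
The trajectory from this set contains~$X_j$, so its size never drops below
$p_{2j+1}$, and there is no further reset.

Hence there is a last reset, at some time~$t$.
From then on $W_j$ and $W_r$ are trajectories, and by~\eqref{eq-early} we have
$W_j\sqsubseteq\flow_t(C_j)\cup W_r\sqsubseteq X_j$.
After time~$t$ the size of~$W_j$ is at least $p_{2j+1}$, which infinitely often is
the size of~$X_j$.
So the two trajectories meet, and $W_j\approx X_j$.
\qed
\end{proof}

We say that a round \emph{passes}~$j$ if its phase $2j+1$ ends, at some time~$t$,
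with output $W_j(t)$.

For $I\subseteq\{1,\ldots,m\}$ and $1\le k\le n$ we now define NBAs $\B^+_{I,k}$
and $\B^-_{I,k}$.
Both guess a time~$T$ and run the sweeps from $T$ and from $T+1$.
In $\B^+_{I,k}$ the \emph{main sweep} is the one from $T+1$, and in $\B^-_{I,k}$
it is the one from~$T$.
Both automata also guess, from time~$0$ on, full streams $C_j$ for
$j\in J_k\setminus\{0,n\}$ that decrease with~$j$, and they maintain the
trackers~$W_j$ for $j\in J_k$.
They impose the following conditions.
\begin{enumerate}
\item The main sweep has infinitely many rounds, and its watchers for~$I$, run in
turn, stop infinitely often.
\item The following tests, for $j\in J_k\setminus\{0,n\}$, are run in turn,
separately from the watchers, and stop infinitely often.
Started at time~$s$, test~$j$ stops at the first time $t>s$ at which phase $2j+1$
of the main sweep ends with an output~$S$ such that
$\flow_s(C_j)(t)\subseteq S\subseteq C_j(t)$.
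\item There are only finitely many resets.
Moreover, \Loose{} and \Match{} are run side by side, with
$(U,V,C)=(W_{k-1},W_k,\emptyset)$ and parameters $(c_{2k-1},c_{2k},c_{2k+1})$.
Each of them is started at time~$0$, and is restarted when it stops and at every
reset.
The test \Loose{} stops finitely often, and \Match{} stops infinitely often.
\item The other sweep has a last round, and this round passes $j\in J_k$ if and
only if $j<k$.
\end{enumerate}
For the last condition the automaton stores one bit for each $j\in J_k$, saying
whether the current round has passed~$j$.
Once $T$ and the $C_j$ are chosen, everything else is deterministic.
So the final paths correspond to the choices that meet the four conditions.

\begin{lemma}\label{lem-finite}
For each word and each~$k$, only finitely many choices of $T$ and the $C_j$ meet
Conditions 3 and~4.
Hence $\B^+_{I,k}$ and $\B^-_{I,k}$ are finitely ambiguous.
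\end{lemma}
\begin{proof}
By Lemma~\ref{lem-full} there are finitely many choices of the~$C_j$.
Fix one that meets Condition~3; the trackers and this condition do not depend
on~$T$.
After the last reset, $W_k\subseteq W_{k-1}$ are trajectories.
By Lemmas \ref{lem-turn} and~\ref{lem-tests}, the triple
$(c_{2k-1},c_{2k},c_{2k+1})$ matches.
That is, it is the profile of $W_{k-1}$, and $\Phi(W_{k-1})\approx W_k$.
Apply Lemma~\ref{lem-threshold} to the second and third layers of~$W_{k-1}$.
We obtain a time~$t^*$, independent of~$T$, such that every round that passes
$k-1$ after time~$t^*$ also passes~$k$.
Since $k-1$ and $k$ are in~$J_k$, Condition~4 implies $T\le t^*$.
\qed
\end{proof}

Let $\D_I$ be the deterministic automaton with $\#\D_I(w)=D_{I,0}$.

\begin{lemma}\label{lem-count}
For every word~$w$,
\[
 [c=p]\ =\ \sum_{I}(-1)^{|I|}\Bigl(\#\D_I(w)
 +\sum_{k=1}^n\bigl(\#\B^+_{I,k}(w)-\#\B^-_{I,k}(w)\bigr)\Bigr).
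\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-finite} all sums are finite.
Only Condition~1 depends on~$I$.
Summing over~$I$ first, Lemma~\ref{lem-sweep} shows that the right-hand side
equals
\[
 [c=p]\cdot(G_0+N^+-N^-)\,.
\]
Here $N^\pm$ is the number of choices of $k$, $T$ and the~$C_j$ for which, in
$\B^\pm_{I,k}$, the main sweep has infinitely many rounds and Conditions 2--4
hold.
So we may assume that $c=p$.

Fix the sign and~$T$, and suppose that the main sweep has infinitely many rounds.
By~$(*)$, its late outputs of phase $2j+1$ are the current sets of~$X_j$.
By Lemma~\ref{lem-compare}, test~$j$ in Condition~2 decides
``$\flow(C_j)\approx X_j$''.
By Lemmas \ref{lem-turn} and~\ref{lem-full}, for each~$k$ exactly one choice of
full streams meets Condition~2, namely the decreasing chain
$C_j=\widehat{X_j}$.

For this choice, each tracker $W_j$ is the same for all $k$ with $j\in J_k$, and
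Lemma~\ref{lem-tracker} applies.
So $(c_{2k-1},c_{2k},c_{2k+1})$ is the profile of $W_{k-1}$, and
$\Phi(W_{k-1})\approx W_k$.
By Lemmas \ref{lem-turn} and~\ref{lem-tests}, Condition~3 holds for every~$k$.

If the other sweep has infinitely many rounds, Condition~4 fails for all~$k$.
Otherwise let $K$ be the set of those~$j$ that its last round passes.
We have $0\in K$, since $|R(t)|=p_1$ infinitely often.
We have $n\notin K$, since the round does not end.
By~\eqref{eq-search}, Condition~4 holds for exactly one~$k$.

Thus $N^+=\sum_T G_{T+1}(1-G_T)$ and $N^-=\sum_T G_T(1-G_{T+1})$.
By~\eqref{eq-telescope} we get $G_0+N^+-N^-=1$.
\qed
\end{proof}

The theorem follows by counting states.

\begin{proof}[of Theorem~\ref{thm-finite}]
Sum the identity of Lemma~\ref{lem-count} over all candidates~$c$.
By~\eqref{eq-candidates} and Lemma~\ref{lem-finite}, this expresses
$[w\notin L(\A)]$ as a signed sum of the numbers of final paths of $2^{O(n)}$
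finitely ambiguous NBAs.
A state of any of them consists of at most the following: $O(\log n)$ bits, a
constant number of subsets of~$Q$, and the two chains formed by the $C_j(t)$ and
by the $W_j(t)$.
Each chain has at most $\lceil\log_2 n\rceil+2$ members, so there are at most
$(\lceil\log_2 n\rceil+3)^n$ possibilities for it.
Hence there are $2^{O(n)}(\log_2 n)^{2n}$ states in total, and
Lemma~\ref{lem-sum} applies.
\qed
\end{proof}

\end{document}
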